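# POLYNOMIALLY MANY LINEAR PROGRAMS SOLVE THE COPOSITIVE EXTENDED LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and Pang showed that a feasible extended linear complementarity problem (XLCP) satisfying a copositivity condition can be solved by finitely many linear programs. We show that polynomially many suffice, whatever the values of the real data. For any feasible XLCP with $n$ complementary pairs and $q$ linear inequalities, our algorithm solves $O(n^4(q+n^3)\log^4(q+2n))$ linear programs of polynomial dimensions. It returns either a vertex solution or a vector that disproves copositivity. Neither the bilinear objective nor the solution set needs to be convex. The algorithm uses exact real arithmetic with square roots.

**Key words.** Complementarity problems, copositivity, bilinear program, sequential linear programming, real-number complexity.

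**AMS subject classifications.** 90C33, 90C26, 90C60

## 1. Introduction

The extended linear complementarity problem was introduced by Mangasarian and Pang [9]. Their Theorem 4.1 states that a sequential linear programming (SLP) algorithm reaches a vertex solution of a feasible problem in finitely many steps, provided that every Karush-Kuhn-Tucker (KKT) point of an associated bilinear program is a solution. For the general XLCP they secure this proviso by a copositivity condition [9, Proposition 2.2]; Gowda [6] studied the proviso further. The proof of finiteness uses an accumulation point and gives no bound on the number of linear programs.

The polynomial bounds known to us depend on the data. Ye and Pardalos [13] and Ye [12] gave potential reduction algorithms that take polynomial time on certain nonconvex classes of standard and general linear complementarity problems (LCPs). Their iteration counts grow with the encoding length. So do the bounds for sufficient matrices due to Kojima, Megiddo, Noma and Yoshise [7], and the recent improvements of E.-Nagy and Végh [4] and of Ma, Végh and Vladu [8]. For separable convex quadratic programs, Cui, Li and Miao [3] removed the dependence on all data except the constraint matrix. Our goal is to bound the number of linear programs by a polynomial in the dimensions alone, for the entire copositive class of [9].

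Let $M$ and $N$ be real $m\times n$ matrices, and let $C=\{c\in R^m: Ac\ge b\}$, where $A$ has $q$ rows. Put

$$F\equiv\{(x,y)\in R^{2n}_+ : Mx-Ny\in C\}.$$

The XLCP $(M,N,C)$ asks for $(x,y)\in F$ with $x^Ty=0$. We assume throughout that $F\neq\emptyset$, which one linear program can decide. The dual of the recession cone of $C$ is $(0^+C)^*=\{A^T\pi:\pi\ge0\}$. We call the problem *copositive* if

$$\lambda^TMN^T\lambda\ge0\quad\text{for all }\lambda\in(0^+C)^*. \tag{1}$$

Our main result, Theorem 4.4, says that $O(n^4(q+n^3)\log^4(q+2n))$ linear programs yield either a vertex solution or a vector violating (1). We use exact real arithmetic with square roots and do not bound the lengths of the numbers. Solving a linear program means finding an optimal vertex and, when needed, optimal multipliers.

Section 2 shows that the descent property implied by (1) survives the addition of gradient cuts, although these cuts may remove solutions. Section 3 gives a search over orders of magnitude whose length is bounded independently of the data. Section 4 combines the two.

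## 2. Cuts for the Bilinear Program

Write $z=(x,y)$ and $f(z)\equiv x^Ty$. For $k\in\{1,\dots,2n\}$, let $k'=k\pm n$ be the index complementary to $k$. Put

$$\langle z,w\rangle\equiv\sum_{k=1}^{2n}z_kw_{k'}=\nabla f(z)^Tw .$$

Then $f(z+w)=f(z)+\langle z,w\rangle+f(w)$ and $\langle z,z\rangle=2f(z)$. On the nonnegative orthant, both $f$ and this symmetric form are nondecreasing in every coordinate. For a nonempty polyhedron $P\subseteq R^{2n}_+$ and $z\ge0$, define

$$h_P(z)\equiv\min\{\langle z,w\rangle : w\in P\}.$$

The linear program defining $h_F(z)$ is the subproblem of the SLP algorithm of [9]. A point $z\in F$ is a KKT point of the bilinear program $\min_F f$ exactly when $h_F(z)=2f(z)$. We shall use copositivity only through the property

$$h_F(z)\le f(z)\quad\text{for all }z\in F. \tag{2}$$

For the standard LCP, this is essentially the condition of Ye and Pardalos [13]. The next proof adapts the computation in [9, Proposition 2.2].

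**PROPOSITION 2.1.** *If $z\in F$ and $h_F(z)>f(z)$, then optimal multipliers for $h_F(z)$ yield a vector $\lambda\in(0^+C)^*$ with $\lambda^TMN^T\lambda<0$. In particular, (1) implies (2).*

*Proof.* By duality there are $\pi,\xi,\eta\ge0$ such that, with $\lambda=A^T\pi$,

$$y=M^T\lambda+\xi,\qquad x=-N^T\lambda+\eta,\qquad h_F(z)=b^T\pi .$$

Hence $2f(z)=\lambda^T(Mx-Ny)+\xi^Tx+\eta^Ty\ge h_F(z)+\xi^Tx+\eta^Ty$. It follows that

$$\lambda^TMN^T\lambda=(y-\xi)^T(\eta-x)\le\xi^Tx+\eta^Ty-f(z)\le f(z)-h_F(z)<0.\qquad\square$$

To *cut* a polyhedron $P$ at a point $z\in P$ is to replace it by

$$\{w\in P:\langle z,w\rangle\le2f(z)\}.$$

The new polyhedron still contains $z$. If $f$ is convex on $F$, a cut retains every solution, but under (1) it need not.

For example, let $M=(0,0)$, $N=(1,1)$ and $C=\{-1\}$. Then (1) holds, and $z^1=(1,0,0,1)$ and $z^2=(0,1,1,0)$ are solutions whose midpoint is not. Every $w\in F$ satisfies $\langle z^1,w\rangle+\langle z^2,w\rangle\ge1$, so each solution is removed by the cut at $z^1$ or by the cut at $z^2$. We therefore cannot measure progress against a solution fixed in advance. What the cuts do preserve is property (2).

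**PROPOSITION 2.2.** *Let $P$ be obtained from $F$ by successive cuts at $z^1,\dots,z^\ell$. If $z\in P$ and $h_P(z)>f(z)$, then optimal multipliers for $h_P(z)$ yield a point $\bar z\in F$ with $h_F(\bar z)>f(\bar z)$.*

*Proof.* Let $\mu_j\ge0$ be optimal multipliers of the cuts, and put

$$p=z+\sum_j\mu_jz^j,\qquad \sigma=1+\sum_j\mu_j .$$

Linear programming duality gives $h_P(z)=h_F(p)-2\sum_j\mu_jf(z^j)$. The points $z$ and $z^j$, $j>i$, satisfy the cut at $z^i$. Consequently

$$
\begin{aligned}
f(p)&=f(z)+\sum_i\mu_i\Big(\langle z^i,z\rangle+\mu_if(z^i)+\sum_{j>i}\mu_j\langle z^i,z^j\rangle\Big)\\
&\le\sigma\Big(f(z)+2\sum_i\mu_if(z^i)\Big)<\sigma h_F(p).
\end{aligned}
$$

The point $\bar z=p/\sigma$ lies in $F$, and $f(\bar z)=f(p)/\sigma^2<h_F(p)/\sigma=h_F(\bar z)$. $\square$

The following observation will bound the lengths of two inner loops.

**LEMMA 2.3.** *Let $w^1,\dots,w^\ell\in R^{2n}_+$ satisfy*

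$$\langle w^i,w^j\rangle<\frac2n\sqrt{f(w^i)f(w^j)}\quad\text{for all }i\ne j .$$

*Then $\ell\le n$.*

*Proof.* Assign to each $w^j$ an index $k\le n$ with $w^j_kw^j_{k'}\ge f(w^j)/n$. If $w^i$ and $w^j$ received the same index for some $i\neq j$, the arithmetic-geometric mean inequality would give

$$\langle w^i,w^j\rangle\ge w^i_kw^j_{k'}+w^i_{k'}w^j_k\ge\frac2n\sqrt{f(w^i)f(w^j)}.\qquad\square$$

## 3. A Search over Orders of Magnitude

We shall need to minimize, within a constant factor, a linear function plus the square of another. Bisection on the logarithm of the optimal value takes a number of steps that depends on the data. The next lemma allows us to avoid this dependence. It is a multiplicative counterpart of a lemma of Goemans used by Radzik [11]. The proof is a pigeonhole argument in the manner of Siegel's lemma, and repeated squaring plays a related role in the Witness Theorem of [2].

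**LEMMA 3.1.** *For $j=1,\dots,T$, let $g_j$ and $\tilde g_j$ be integer polynomials in $\nu$ variables. Suppose that each has degree at most $d$ and that the absolute values of its coefficients sum to at most $H$. If, at some $a\in R^\nu$, the quotients $r_j=g_j(a)/\tilde g_j(a)$ are defined and satisfy $r_1\ge2$ and $r_{j+1}\ge r_j^2$, then*

$$2^T\le(Td+1)^\nu\,\big(T\log_2(2H)+2\big).$$

*Proof.* For $S\subseteq\{1,\dots,T\}$, put

$$r_S=\prod_{j\in S}r_j,\qquad G_S=\prod_{j\in S}g_j\prod_{j\notin S}\tilde g_j .$$

By induction, $r_{j+1}\ge2r_1\cdots r_j$. Thus, when the sets $S$ are listed in binary order, each $r_S$ is at least twice its predecessor. The $2^{2^T}$ subset sums of the numbers $r_S$ are therefore distinct.

Since $G_S(a)=r_S\prod_j\tilde g_j(a)$, the subset sums of the polynomials $G_S$ are also distinct. Each has degree at most $Td$ and integer coefficients of absolute value at most $(2H)^T$. There are at most $(2(2H)^T+1)^{(Td+1)^\nu}$ such polynomials. Taking logarithms proves the claim. $\square$

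**PROPOSITION 3.2.** *Let $P\subseteq R^{2n}_+$ be a nonempty polyhedron given by $s\ge 2n$ inequalities. Let $\alpha$ and $\beta$ be linear forms with nonnegative coefficients, and put $\Psi=\alpha+\beta^2$. A vertex $w$ of $P$ with $\Psi(w)\le16\inf_P\Psi$ can be found by solving $O(ns\log(ns))$ linear programs over $P$.*

*Proof.* To *test* a number $v>0$, compute a vertex $w$ minimizing $\alpha+\sqrt v\,\beta$ over $P$. Call the test a success if $\Psi(w)\le4v$. If some point of $P$ has $\Psi\le v$, then $\alpha(w)+\sqrt v\beta(w)\le2v$. In that case $\beta(w)\le2\sqrt v$, and

$$\Psi(w)\le\alpha(w)+2\sqrt v\,\beta(w)\le4v .$$

A failure therefore shows that $\Psi>v$ throughout $P$.

Maintain a vertex with value $\omega$, starting from any vertex, and a stack of numbers that initially contains only $4$. Stop if $\omega=0$ or the stack is empty. Otherwise let $r$ be the top entry and test $\omega/(4r)$.

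- After a failure, remove $r$ from the stack.
- After a success, move to the new vertex, of value $\omega'$. If $\omega'>0$, form the quotient $\rho=\omega/\omega'\ge r$ and push $\rho^2$ onto the stack.

The entries increase from bottom to top. The stack becomes empty only after a failed test of $\omega/16$, so the output is correct.

To count the tests, say that a success with quotient $\rho\ge4$ has *class* $e$ if $2^{2^e}\le\rho<2^{2^{e+1}}$, where $e$ is an integer. Consider the first success of class $e$, with quotient $\rho$. While $\rho^2$ remains on the stack, every further quotient is at least $\rho^2$ and so has a higher class. When $\rho^2$ is removed, we learn that $\Psi>\omega/(4\rho^2)$ on $P$. The product of all subsequent quotients is then less than

$$4\rho^2\le\rho^3<2^{6\cdot2^e}.$$

Hence each class contains at most six successes.

Now regard the $\nu=(2n+1)s+4n$ coefficients defining $P$, $\alpha$ and $\beta$ as variables. By Cramer's rule, a vertex has the form $\zeta/\Delta$, where $\Delta$ and the entries of $\zeta$ are determinants of order $2n$ in these variables. Its value is

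$$\big(\Delta\alpha(\zeta)+\beta(\zeta)^2\big)/\Delta^2 .$$

Every quotient $\rho$ thus has the form required in Lemma 3.1, with $d=O(n)$ and $\log H=O(n\log 2n)$.

List the classes that occur in increasing order, and choose one quotient from every second class. Each chosen quotient is at least the square of the preceding one. By Lemma 3.1 there are $O(\nu\log\nu)$ classes, and hence $O(\nu\log\nu)$ successes. The failures outnumber the successes by at most one. $\square$

## 4. A Polynomial SLP Algorithm

For each $k$, maximize $t$ subject to $z\in F$ and $0\le t\le\min\{z_k,1\}$. Let $z^0$ be the average of the $2n$ optimal points, so that $z^0_k=0$ only if the $k$th coordinate vanishes on $F$. Put $J\equiv\{k:z^0_kz^0_{k'}>0\}$. Then

$$z_{k'}w_k=0\quad\text{for all }z,w\in F\text{ and }k\notin J. \tag{3}$$

One stopping rule applies throughout. As soon as a point of $F$ with $f=0$ is generated, minimize over $F$ the sum of the coordinates that vanish at this point, and stop. The optimal vertex solves the XLCP. We may therefore suppose below that $f>0$ at every generated point.

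The algorithm maintains a polyhedron $P$, obtained from $F$ by successive cuts, together with the vector $u$ given by

$$u_k\equiv\max\{w_k:w\in P\}\quad(k\in J),\qquad u_k\equiv0\quad(k\notin J).$$

The first cut is at $z^0$ and makes $u$ finite. Afterwards $u$ can only decrease. By (3), $f(w)\le f(u)$ for all $w\in P$. Coordinatewise maxima of this kind are used for linear programming in [1].

We need three procedures. The first turns one point with a small value of $f$ into a polyhedron on which $f$ is small.

**SHRINK**$(z)$, for $z\in P$. Cut $P$ at $z$, and repeat the following steps.

- Compute $u$, and let $w$ be the average of the $|J|$ maximizers.
- If $f(w)\le4n^2f(z)$, return.
- Otherwise reject $w$, and cut $P$ at $\tilde z=(1-t)z+tw$, where $t=\sqrt{f(z)/f(w)}$.

**LEMMA 4.1.** *SHRINK$(z)$ makes at most $n+1$ cuts and solves $O(n^2)$ linear programs. On return, $z\in P$ and $f(u)\le16n^4f(z)$.*

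*Proof.* If $w$ is rejected, then $t<1/2$ and $tf(w)\ge f(z)$. Therefore

$$\langle\tilde z,\tilde z-z\rangle=t\big[(1-2t)\langle z,w\rangle+2tf(w)-2(1-t)f(z)\big]\ge0 ,$$

so $z$ satisfies the cut at $\tilde z$. By induction, $z$ stays in $P$ and every cut is made at a point of the current $P$.

Since $\langle z,w\rangle\le2f(z)$, we have

$$f(\tilde z)\le(1-t^2)f(z)+t^2f(w)\le2f(z).$$

If $\tilde w$ is rejected later, then $t\langle w,\tilde w\rangle\le\langle\tilde z,\tilde w\rangle\le4f(z)$. Hence

$$\langle w,\tilde w\rangle\le4\sqrt{f(z)f(w)}<\frac2n\sqrt{f(w)f(\tilde w)}.$$

By Lemma 2.3, at most $n$ points are rejected. On return $u\le2nw$, so $f(u)\le4n^2f(w)\le16n^4f(z)$. $\square$

The second procedure consists of Frank-Wolfe steps [5] over $P$.

**DESCEND**$(z)$, for $z\in P$. Repeat the following steps $128n^4$ times, and return $z$.

- Let $w$ minimize $\langle z,\cdot\rangle$ over $P$.
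- If $\langle z,w\rangle>f(z)$, stop the whole algorithm. Output the point $\bar z$ of Proposition 2.2 and the vector $\lambda$ that Proposition 2.1 associates with it.
- Otherwise replace $z$ by $(1-t)z+tw$, where $t=f(z)/(2f(u))$.

**LEMMA 4.2.** *Suppose that $z\in P$ and $f(u)\le16n^4f(z)$. Unless the algorithm stops, DESCEND$(z)$ returns a point of $P$ at which $f$ is at most $f(z)/2$.*

*Proof.* In each step $t\le1/2$, and the new value of $f$ is at most

$$(1-t)^2f(z)+t(1-t)f(z)+t^2f(u)=f(z)-\frac{f(z)^2}{4f(u)} .$$

Each step thus raises $1/f$ by at least $1/(4f(u))$. The final value is at most $f(u)/(32n^4)$. $\square$

The third procedure can cross arbitrarily many orders of magnitude in one call.

**LEAP**$(B)$, for $B\subseteq J$. Put $\alpha(w)=\sum_{k\in B}u_kw_{k'}$, and start with $\beta=0$. For $j=1,2,\dots$, perform the following steps.

- Apply Proposition 3.2 to $\alpha+\beta^2$ on $P$. Call the resulting vertex $w^j$, and put $v_j=\alpha(w^j)+\beta(w^j)^2$ and $f_j=f(w^j)$.
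- If $f_j>1600n^2v_j$, reject $w^j$, add $\langle w^j,\cdot\rangle/\sqrt{f_j}$ to $\beta$, and continue.
- Otherwise return $v=v_j$ and

$$z=\Big(1-\sum_{i<j}t_i\Big)w^j+\sum_{i<j}t_iw^i,\qquad t_i=\frac1{13n}\sqrt{\frac v{f_i}}\ .$$

**LEMMA 4.3.** *LEAP$(B)$ uses Proposition 3.2 at most $n+1$ times. Unless the algorithm stops, it returns $v>0$ and $z\in P$, and the final form $\beta(w)=\sum_k\beta_kw_k$ satisfies the following:*

*(a) $\alpha(w)+\beta(w)^2\ge v/16$ for all $w\in P$;*

*(b) $f(z)\le1601n^2v$;*

*(c) $\sqrt v\,\beta(w)\le13n\langle z,w\rangle$ for all $w\ge0$;*

*(d) $\sum_{k\in B}\beta_ku_k\le\sqrt v/10$.*

*Proof.* If $w^i$ and $w^j$ are rejected and $i<j$, then

$$\langle w^i,w^j\rangle\le\sqrt{f_iv_j}<\frac{\sqrt{f_if_j}}{40n}. \tag{4}$$

By Lemma 2.3, the number $\ell$ of rejected points is at most $n$. Let $\hat w=w^{\ell+1}$ be the accepted point. Since $0<f(\hat w)\le1600n^2v$, we have $v>0$. Statement (a) is the guarantee of Proposition 3.2.

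For $j\le\ell$, inequality (4) and the identity $\langle w^j,w^j\rangle=2f_j$ show that the final $\beta$ satisfies $\beta(w^j)\le3\sqrt{f_j}$. Also $\alpha(w^j)\le v_j<f_j$. Applying (a) at $w^j$ gives $v\le160f_j$. Hence $t_j<1/n$, and $z$ is a convex combination of points of $P$.

Put $g=\sum_{j\le\ell}t_jw^j$. Then $g\le z\le\hat w+g$ and $\langle g,\cdot\rangle=\sqrt v\,\beta/(13n)$, which proves (c). Moreover,

$$\langle g,\hat w\rangle\le\frac v{13n},\qquad f(g)=\frac12\sum_{j\le\ell}t_j\langle g,w^j\rangle\le\frac{3\ell v}{338n^2}.$$

Together with $f(z)\le f(\hat w)+\langle g,\hat w\rangle+f(g)$, these bounds give (b).

The coefficients of $\beta$ only increase during the procedure. Comparing $w^j$ with $\hat w$ in the $j$th search therefore gives $v_j\le16v$. Thus

$$\sum_{k\in B}\beta_ku_k=\sum_{j\le\ell}\frac{\alpha(w^j)}{\sqrt{f_j}}\le\sum_{j\le\ell}\frac{v_j}{\sqrt{f_j}}\le\sum_{j\le\ell}\frac{\sqrt{v_j}}{40n}\le\frac{\sqrt v}{10},$$

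which is (d). $\square$

We group the iterations into *phases*. The vector $\bar u$ records the value of $u$ at the start of the current phase.

**The Algorithm.** Set $P=F$, call SHRINK$(z^0)$, and set $\bar u=u$. Then repeat the following iteration.

- Let $B=\{k\in J:u_k>\bar u_k/2\}$.
- Obtain $z$ and $v$ from LEAP$(B)$, and call SHRINK$(z)$.
- While $f(u)>v/200$, replace $z$ by DESCEND$(z)$ and call SHRINK$(z)$.
- If $u_k>\bar u_k/2$ still holds for every $k\in B$, end the phase and set $\bar u=u$.

We shall show that each completed phase halves some coordinate of $u$ and leaves it within a polynomial factor of its final value. Such "trapped" variables have been used to measure progress in work on circuit diameters; see [10] and its references.

**THEOREM 4.4.** *Let $M$ and $N$ be real $m\times n$ matrices, let $C$ be given by $q$ linear inequalities, and suppose that $F\neq\emptyset$. The algorithm stops after solving*

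$$O\big(n^4(q+n^3)\log^4(q+2n)\big)$$

*linear programs, each with at most $2n+1$ variables and $q+O(n^3\log^22n)$ constraints. The implied constants are absolute. The output is one of the following:*

*(i) a vertex of $F$ that solves the XLCP $(M,N,C)$;*

*(ii) a point $\bar z\in F$ with $h_F(\bar z)>f(\bar z)$, together with a vector $\lambda\in(0^+C)^*$ with $\lambda^TMN^T\lambda<0$.*

*In particular, (i) occurs whenever the problem is copositive, and more generally whenever (2) holds.*

*Proof.* The two stopping rules produce (i) and (ii), respectively, so only the bounds need proof. By Lemmas 4.1, 4.2 and 4.3(b), after $j$ passes through the while loop we have

$$f(u)\le16n^4\cdot1601n^2\,2^{-j}v .$$

Each iteration therefore makes $O(\log2n)$ passes and is finite.

Fix any finite initial sequence of completed iterations. Let $P^*$ and $u^*$ be the values of $P$ and $u$ after the last of them; the polyhedron $P^*$ is nonempty by Lemma 4.1. An iteration that does not end its phase removes an index from $B$, and $B$ never grows within a phase. Hence a phase has at most $2n+1$ iterations.

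Consider an iteration that ends a phase. Let $u$, $\bar u$ and $B$ have their values at its start. Let $z,v,\alpha,\beta$ come from its call of LEAP, and let $P^+$ and $u^+$ be the values of $P$ and $u$ at its end.

For $k\in B$ we have $u_k\le\bar u_k<2u^+_k$. Every $w\in P^+$ thus satisfies

$$\alpha(w)\le2\sum_{k\in B}u^+_ku^+_{k'}\le4f(u^+)\le\frac v{50}.$$

Lemma 4.3(a) now gives $\beta(w)^2\ge v/16-v/50>v/25$. The indices outside $J$ contribute nothing to $\beta(w)$, by (3). Those in $B$ contribute at most $\sqrt v/10$, by Lemma 4.3(d). Therefore

$$\sum_{k\in J\setminus B}\beta_kw_k\ge\frac{\sqrt v}{10}\quad\text{for all }w\in P^+ .$$

Since $\emptyset\ne P^*\subseteq P^+$, there is an index $k\in J\setminus B$ with

$$\beta_ku^*_k\ge\frac{\sqrt v}{20n}. \tag{5}$$

On the other hand, every $w\in P^+$ satisfies the cut at $z$. By Lemma 4.3(b) and (c),

$$\sqrt v\,\beta(w)\le26nf(z)\le41626\,n^3v .$$

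Taking $w\in P^+$ with $w_k=u_k^+$ yields $\beta_ku^+_k\le41626\,n^3\sqrt v$. Comparison with (5) gives

$$0<u^+_k\le10^6n^4u^*_k. \tag{6}$$

Charge the phase to this index $k$. Because $k\notin B$, we have $u^+_k\le\bar u_k/2$. Thus every phase charged to $k$ at least halves the $k$th coordinate of $u$. Applying (6) to the first such phase shows that $k$ is charged at most $1+\log_2(10^6n^4)$ times.

There are consequently $O(n\log2n)$ completed phases and $O(n^2\log2n)$ iterations in the chosen sequence. This bound is the same for every initial sequence, so the algorithm stops within $O(n^2\log 2n)$ iterations.

Each iteration makes $O(n\log2n)$ cuts. Hence $P$ is always described by at most

$$s=q+O(n^3\log^22n)$$

inequalities. One iteration solves $O(n^2s\log(ns))$ linear programs in LEAP, and $O(n^4\log2n)$ in SHRINK and DESCEND. The initialization and the stopping rules add $O(n)$ more. Multiplying by the number of iterations gives the stated bound. $\square$

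*Remark.* Property (2) implies that every KKT point is a solution, but the latter hypothesis, which is that of [9, Theorem 4.1], is weaker. If only that hypothesis holds, outcome (ii) may occur. One can then start the algorithm of [9] at $\bar z$ and retain finite termination. We claim no polynomial bound for this continuation. Such a bound would cover all LCPs with a P-matrix.

### 4.1. Horizontal problems and arithmetic complexity

In a horizontal LCP, $m=n$ and $C$ is a single point, so we may take $q=2n$. Condition (1) then says that $MN^T$ is positive semidefinite. Theorem 4.4 gives the following quantitative form of [9, Corollary 4.2].

**COROLLARY 4.5.** *If $MN^T$ is positive semidefinite, then a vertex solution of a feasible horizontal LCP of order $n$ can be found by solving $O(n^7\log^42n)$ linear programs.*

Apart from its linear programs, the algorithm performs polynomially many arithmetic operations, comparisons and square roots. The recent preprint [14], which refines an algorithm that it attributes to OpenAI, states that any linear program with real coefficients can be solved deterministically with a number of arithmetic operations and comparisons polynomial in its dimensions. From such a solver one obtains an optimal vertex by the usual purification, and multipliers by solving the dual. Theorem 4.4 does not depend on [14], but the two together give our last result.

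**COROLLARY 4.6.** *Given the linear programming algorithm of [14], every XLCP satisfying (1) or (2) can be solved, or shown to be infeasible, with a number of real arithmetic operations, comparisons and square roots that is polynomial in $m$, $n$ and $q$.*
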